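\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Price of Convexity in Conformal Robust Control\\ under Gaussian Model Error}
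\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal robust control calibrates an operator-norm ball around predicted linear dynamics and seeks one gain that stabilizes the whole ball. We determine how much a better convex region can help, for discrete-time systems with $n$ states, static state feedback, Gaussian model error and a fixed coverage level. We construct a controllable system with i.i.d.\ errors whose nominal LQR gain tolerates errors of size $n^{-1/2}$. Yet no union of $2^n$ convex sets with coverage $1/2$ can be stabilized beyond size $n^{-3/4}$, and no such operator-norm ball beyond size $n^{-1}$, up to constants. We then prove that a factor of order $n^{1/4}$ is the most that convexity can cost, for every system and every Gaussian covariance, relative to any gain that attains a fixed decay rate below one. The proof rests on a sharp theorem about random matrices: every Gaussian $n\times n$ matrix lies with high probability in a convex set on which the spectral radius is $O(n^{1/4})$ times its median. For nonsingular Kronecker covariances, an explicit score attains the optimal exponent: the operator norm in the balanced coordinates of the closed loop.
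\end{abstract}

\section{Introduction}\label{sec:intro}

A controller for a new engineering design must often be chosen from a prediction of its dynamics. \citet{patel2024control} account for the prediction error with conformal prediction. They calibrate an operator-norm ball that contains the true dynamics with probability $1-\alpha$, minimize the worst-case linear quadratic regulator (LQR) cost over that ball, and bound the regret of the resulting gain.

These guarantees require that some gain stabilize every system in the region. This can fail even when one gain stabilizes the true system with high probability. Conformal prediction accepts any score function, so the natural remedy is a better score: a weighted norm, an ellipsoid, a learned polytope \citep{chen2026}, or a union of balls \citep{patel2024contextual}. All of these yield convex regions or unions of a few convex regions, whereas the set of stable matrices is not convex.

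We ask how far such changes can improve the method. We measure a class of regions by the largest error level at which one of its members both covers the true dynamics and can be stabilized. We compare this with the level that a gain tolerates in probability. For discrete-time systems with $n$ states and Gaussian errors, at fixed coverage, our contributions are the following.

\begin{itemize}
\item A controllable system with i.i.d.\ errors on which every union of at most $2^n$ convex sets loses a factor of order $n^{1/4}$, and every operator-norm ball a factor of order $n^{1/2}$. At a level where all these robust problems are infeasible, the nominal gain has vanishing relative regret (Theorem~\ref{thm:lower}).
\item A matching upper bound without logarithmic factors. For every system, every Gaussian covariance and every gain that attains a fixed decay rate below one, some norm score loses only $O(n^{1/4})$ (Theorems~\ref{thm:convex} and~\ref{thm:upper}).
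\item An explicit score with the same dependence on $n$ when the covariance is a nonsingular Kronecker product. It is computed from two Lyapunov equations (Theorem~\ref{thm:balanced}).
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Conformal Prediction}
Let $\theta$ be a design and $C$ its dynamics. Given a score $s(\theta,C)$ and $k$ calibration pairs, split conformal prediction takes $\widehat q$ to be the $\lceil(k+1)(1-\alpha)\rceil$-th smallest calibration score. It returns $\cU(\theta)=\{C:s(\theta,C)\le\widehat q\}$. Under exchangeability, $\cP(C\in\cU(\Theta))\ge1-\alpha$ for any score \citep{vovk2005}. Distributional assumptions are needed only to say how large the region is.

\subsection{Conformally Robust LQR}
Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^n$, $u_t\in\R^m$ and $u_t=-Kx_t$. Write $C=[A,B]$ and $W=[I,\,-K^\top]^\top$, so that the closed loop is $CW$. With $\rho$ the spectral radius, the \emph{universal stabilizing set} of a region is
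\[
\cK(\cU):=\{K:\rho(\widehat CW)<1\text{ for all }\widehat C\in\cU\}.
\]
The cost is $J(K,C)=\E\sum_{t\ge0}x_t^\top(Q+K^\top RK)x_t$ with $x_0\sim\mathcal N(0,X_0)$.

\citet{patel2024control} use the score $\|C-f(\theta)\|_{\op}$ for a predictor $f$, and minimize $\max_{\widehat C\in\cU}J(K,\widehat C)$ over $K\in\cK(\cU)$. Their regret bound is $2L\widehat q+\Delta_{\mathrm{dom}}$, where $L$ is a Lipschitz constant and $\Delta_{\mathrm{dom}}$ is the cost of restricting to $\cK(\cU)$. If $\cK(\cU)$ is empty, the robust problem has no solution.

\section{Methodology}\label{sec:method}

Section~\ref{sec:formulation} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, and Section~\ref{sec:balanced} gives the explicit score. All proofs are in the appendices.

\subsection{Problem Formulation}\label{sec:formulation}
We fix a design and suppose that its dynamics have the law
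\begin{equation}\label{eq:model}
C=C_0+\sigma E .
\end{equation}
Here $C_0=[A_0,B_0]$ is deterministic, $\sigma>0$ is the error level, and $E$ is a real centered Gaussian matrix. Its covariance is arbitrary, and possibly singular, unless stated otherwise. The \emph{coverage} of a Borel set $\cU$ is $\cP(C\in\cU)$. Our benchmark is a median stability margin, which involves no region.

\begin{definition}\label{def:tolerate}
A gain $K$ \emph{tolerates level $\sigma_0>0$ at rate $r\in(0,1)$} if
\[
\cP\Big(\max_{-\sigma_0\le s\le\sigma_0}\rho\big((C_0+sE)W\big)\le r\Big)\ge\tfrac12 .
\]
\end{definition}

Throughout, $c$ and $c'$ are positive universal constants that may differ between statements, and $\lesssim$ hides a universal constant. We write $|\cdot|$ for the Euclidean norm, $\Ball$ for its closed unit ball and $\gamma$ for standard Gaussian measure. For $\alpha\in(0,1)$, let $t_\alpha:=\sqrt{2\log(1/\alpha)}$.

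\subsection{Lower Bounds for Convex Regions}\label{sec:lower}
In our example all states but one are actuated, and a single strong link drives the remaining state.

\begin{theorem}[Error level]\label{thm:lower}
Let $n\ge3$ and $A_0=\sqrt n\,e_2e_1^\top$. Let $B_0$ be the identity with its second column removed, and let $E$ have i.i.d.\ $\mathcal N(0,1)$ entries. The pair $(A_0,B_0)$ is controllable, and for $Q,R,X_0$ equal to identity matrices its LQR gain is $K=0$.
\begin{enumerate}
\item[(a)] The gain $K=0$ tolerates level $c\,n^{-1/2}$ at rate $1/2$. If $\delta\in(0,1)$ and $\sigma\le c\,\delta n^{-1/2}$, then with probability at least $1-\delta$,
\[
\rho(A)\le\tfrac12\qquad\text{and}\qquad J(0,C)\le\big(1+c'\sigma\sqrt n/\delta\big)\min_KJ(K,C).
\]
\item[(b)] If $\sigma\ge c'n^{-3/4}$, then $\cK(\cU)=\emptyset$ for every union $\cU$ of at most $2^n$ convex Borel sets with coverage at least $1/2$.
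\item[(c)] If $\sigma\ge c'n^{-1}$, then $\cK(\cU)=\emptyset$ for every operator-norm ball $\cU$, of any center, with coverage at least $1/2$.
\end{enumerate}
\end{theorem}

Intuitively, the errors close $n-2$ feedback loops $1\to2\to j\to1$ around the strong link. In a typical system these loops have independent signs, and their sum grows like $\sqrt n$. A convex set of substantial probability contains a segment along which they all add, so their sum grows like $n$. Each loop is quadratic in $\sigma$, which gives the factor $n^{1/4}$.

Consider now any procedure that builds a region as in (b) from data independent of $C$ and has marginal coverage $1-\alpha$. By Markov's inequality, its output has coverage at least $1/2$ with probability at least $1-2\alpha$. At $\sigma=c'n^{-3/4}$, its robust problem is therefore infeasible with probability at least $1-2\alpha$, whatever the predictor and the amount of data. At the same level, the nominal gain has relative regret $O(n^{-1/4})$ in probability.

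The same factor can appear in the decay rate at a fixed error level, even under full actuation.

\begin{theorem}[Decay rate]\label{thm:rate}
Let $n\ge2$, $B=I$ and $A=2I+\sigma(e_1u^\top+ve_1^\top)$, where $u,v$ are independent standard Gaussian vectors in $e_1^\perp$. The gain $K=2I$ has $\rho(CW)\le\sigma(2n)^{1/4}$ with probability at least $1/2$. If $\cU$ is a union of at most $2^n$ convex Borel sets with coverage at least $1/2$, then every gain has $\sup_{\widehat C\in\cU}\rho(\widehat CW)\ge c\,\sigma\sqrt n$.
\end{theorem}

\subsection{Matching Upper Bounds}\label{sec:upper}
A Gaussian matrix has up to $n^2$ degrees of freedom, and correlations among its entries can cause much more cancellation than in these examples. Nevertheless, no example is worse. For a nonempty compact set $\cG\subset\Cx^{n\times n}$, let $\rho_\cG(X):=\max_{G\in\cG}\rho(GX)$. The choice $\cG=\{I\}$ gives the spectral radius, and a family of resolvents gives the reciprocal of a stability margin.

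\begin{theorem}\label{thm:convex}
Let $X:\R^N\to\R^{n\times n}$ be affine and let $g\sim\mathcal N(0,I_N)$. Suppose that $\cP(\rho_\cG(X(g))\le r)\ge1/2$ for some $r>0$. For every $t\ge0$ there is a compact, convex, origin-symmetric set $U\subset\R^N$ with $\gamma(U)\ge1/2$ such that
\[
\rho_\cG(X(x))<c'(n^{1/4}+t)\,r\qquad\text{for all }x\in U+t\Ball .
\]
\end{theorem}

By Gaussian isoperimetry, $\gamma(U+t_\alpha\Ball)\ge1-\alpha$. The constant $c'$ does not depend on $N$, $X$ or $\cG$.

The proof uses the fact that an eigenvalue survives every perturbation that annihilates its eigenvector, a condition of codimension at most $2n$. Suppose that every large convex set contains a point with a large eigenvalue. We move these points into a ball of radius $O(\sqrt n)$ and find a distribution on them under which independent samples have inner products $O(\sqrt n)$. Such a sample, scaled by $n^{-1/4}$, can be hidden in Gaussian noise. Subharmonicity then shows that the noise itself has a large eigenvalue.

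\begin{theorem}\label{thm:upper}
Assume \eqref{eq:model}, and fix a gain $K$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\cP(\rho(CW)\le r)\ge1/2$ with $r>0$, then some norm ball $\cU$ centered at $C_0$ has coverage at least $1-\alpha$ and satisfies $\max_{\widehat C\in\cU}\rho(\widehat CW)\le c'(n^{1/4}+t_\alpha)r$.
\item[(b)] If $K$ tolerates level $\sigma_0$ at rate $r$ and
\[
\sigma\le\frac{c\,(1-r)\,\sigma_0}{n^{1/4}+t_\alpha},
\]
then some norm ball $\cU$ centered at $C_0$ has coverage at least $1-\alpha$ and satisfies $K\in\cK(\cU)$.
\item[(c)] If $E$ has i.i.d.\ $\mathcal N(0,1)$ entries, then (b) holds with an operator-norm ball once $n^{1/4}$ is replaced by $\sqrt{n+m}$.
\end{enumerate}
\end{theorem}

Fix $\alpha\le1/2$. The dependence on $n$ is optimal in (a) by Theorem~\ref{thm:rate}. By Theorem~\ref{thm:lower}, it is optimal in (b), and in (c) for $m\le n$. For the system of Theorem~\ref{thm:lower}, the largest feasible error level is $\Theta(n^{-3/4})$ for convex regions and $\Theta(n^{-1})$ for operator-norm balls.

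To use these regions conformally, apply the theorem at level $\alpha/2$ and take as score the norm of $C-C_0$ whose unit ball gives $\cU$. With i.i.d.\ calibration samples from \eqref{eq:model}, the law of large numbers gives $\widehat q\le1$ with probability tending to one. The conformal region then lies in $\cU$.

\subsection{Balanced Score Function}\label{sec:balanced}
Theorem~\ref{thm:convex} does not provide an efficient construction. We give one when $E=L_1\Omega L_2$, where $\Omega$ has i.i.d.\ $\mathcal N(0,1)$ entries and $L_1,L_2$ are invertible.

Fix a gain $K$ and $r\in(0,1)$ such that $M:=C_0W$ has $\rho(M)\le r$. Put $H=L_2W$ and $r_2=r+\frac23(1-r)$. Let $P_1,P_2\succ0$ solve
\[
P_1=r_2^{-2}MP_1M^\top+L_1L_1^\top,\qquad P_2=r_2^{-2}M^\top P_2M+H^\top H .
\]
Let $T$ be a balancing transformation \citep{moore1981}, so that $TP_1T^\top=T^{-\top}P_2T^{-1}=:\Lambda$. Define the convex score
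\[
s_{\mathrm{bal}}(C):=\|T(C-C_0)WT^{-1}\|_{\op}.
\]

\begin{theorem}\label{thm:balanced}
In this setting, $K$ stabilizes every system in $\cU=\{s_{\mathrm{bal}}\le(1-r)/4\}$, with common Lyapunov function $|Tx|^2$. If $K$ tolerates level $\sigma_0$ at rate $r$ and $\sigma\le c\,(1-r)^{5/2}\sigma_0/(n^{1/4}+t_\alpha)$, then $\cU$ has coverage at least $1-\alpha$.
\end{theorem}

\section{Related Works}\label{sec:related}

The closest work is \citet{patel2024control}, whose formulation we follow. Operator-norm confidence sets also underlie the robust LQR synthesis of \citet{dean2020}. In conformal robust optimization, \citet{patel2024contextual} use unions of balls, \citet{chen2026} learn polytopes, and \citet{zhao2026} bound the efficiency loss for convex programs.

Probabilistic stability margins have long been known to exceed worst-case margins over a given norm ball \citep{tempo2013}. In distributionally robust optimization, \citet{gupta2019} shows that confidence regions can be too large by the square root of the dimension. Our statements about operator-norm balls are in this spirit. To our knowledge, the loss in stability margin after optimizing over all convex regions had not been determined.

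Theorem~\ref{thm:convex} belongs with results that find large convex sets in Gaussian space. The solution of Talagrand's convexity problem \citep{song2026,hua2026} finds one inside a bounded Minkowski sum of any large set. This does not bound the spectral radius, which is not subadditive. \citet{dadush2016} show that a set meeting every large symmetric convex body supports a subgaussian distribution. Our Lemma~\ref{lem:energy} is a variant of their duality, combined with a localization specific to eigenvalues.

Several other ingredients are borrowed. The $\chi^2$ computation in Lemma~\ref{lem:plant}, and the fourth root it produces, follow the second-moment method of minimax testing \citep{ingster2003}. The packing argument in Lemma~\ref{lem:width} is that of \citet{dudley1978}. Lemma~\ref{lem:segment} adapts Bernstein's growth estimate for polynomials. The rank-one resolvent argument for Theorem~\ref{thm:lower}(a) is standard for outlier eigenvalues \citep{tao2013}. The contractivity of balanced realizations is due to \citet{pernebo1982}.

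\section{Discussion}\label{sec:discussion}

Under i.i.d.\ Gaussian errors with $m\le n$, changing the score reduces the worst-case loss in error level from $\Theta(n^{1/2})$ to $\Theta(n^{1/4})$. No convex score reduces it further. The remaining loss is due to convexity alone, since the systems stabilized by the nominal gain in Theorem~\ref{thm:lower} form a nonconvex region of high coverage.

The rate $r<1$ in Definition~\ref{def:tolerate} cannot be replaced by bare stability. Take $n=4$, $B=0$ and
\[
A=e_1y_+^\top+y_-e_1^\top,\qquad y_\pm=\big(0,\,1,\,\pm(x-a)/10\big),
\]
where $x=\sigma g\in\R^2$ and $0<|a|<1$. Then $\rho(A)^2=\big|1-|x-a|^2/100\big|$. With probability above $1/2$, the whole segment $x=sg$, $|s|\le1$, is stable. But if $\sigma>2|a|$, a convex set of values of $x$ that omits the unstable point $a$ lies in a half-plane of probability below $3/4$. Letting $a\to0$ makes the loss unbounded.

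Our upper bounds start from a given gain and a known Gaussian law, and they concern feasibility and decay rates. Sharp bounds for the robust LQR cost, an efficient score for general covariances, and the exponent for log-concave errors are left open.

\appendix

\section{Cited Results and Preliminary Lemmas}\label{app:prelim}

We use Gaussian isoperimetry and concentration, Dudley's entropy integral, and the Sudakov--Fernique and Chevet inequalities in their textbook forms \citep{vershynin2018}. We also use the following four results.

\begin{enumerate}
\item[(F1)] \citep{vesentini1968} If $F$ is a holomorphic matrix function, then $\log\rho(F(\zeta))$ is subharmonic or identically $-\infty$. Consequently the continuous function $\rho_\cG(F(\zeta))$ is subharmonic.
\item[(F2)] \citep[Theorem~8]{carbery2001} If $p$ is a real polynomial of degree at most $d$ and $g$ is standard Gaussian, then $(\E|p(g)|^{2/d})^{1/2}\,\cP(|p(g)|^{1/d}\le s)\lesssim s$ for all $s>0$.
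\item[(F3)] \citep{warren1968} A list of $k\ge p$ real polynomials of degree at most two in $p$ variables takes at most $(8ek/p)^p$ sign patterns in $\{-1,1\}^k$.
\item[(F4)] \citep{dedieu2003} Let $Y$ be a random element of $\mathrm{GL}_n(\Cx)$ whose law is invariant under left multiplication by unitary matrices, with $\log^+\|Y^{\pm1}\|_{\op}$ integrable. Then $\E\log\rho(Y)\ge\E\log|Yv|$, where $v$ is an independent uniform unit vector in $\Cx^n$.
\end{enumerate}

\begin{lemma}\label{lem:segment}
Let $M,S\in\R^{n\times n}$ satisfy $\rho(M+sS)\le r$ for all $s\in[-1,1]$.
\begin{enumerate}
\item[(i)] For all $\zeta\in\Cx$, $\rho(M+\zeta S)\le r(1+2|\zeta|)$. In particular, $\rho(S)\le2r$.
\item[(ii)] If $S=e_1u^\top+ue_2^\top$ with $u\perp e_1,e_2$, then $|M_{21}|\,|u|^2\le4r^3$.
\item[(iii)] If $S=p\,e_1e_2^\top$, then $|M_{21}\,p|\le2r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\zeta=(w+1/w)/2$ with $|w|\ge1$, and suppose that $\rho(M+\zeta S)=O(|\zeta|^a)$ at infinity. By (F1), $|w|^{-a}\rho(M+\zeta S)$ is a bounded subharmonic function on $|w|>1$. It is continuous up to the unit circle, where it is at most $r$. The maximum principle gives
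\begin{equation}\label{eq:bernstein}
\rho(M+\zeta S)\le r|w|^a\le r(1+2|\zeta|)^a .
\end{equation}
The choice $a=1$ is always allowed, which proves (i).

Let $Z=\mathrm{diag}(1/\tau,\tau,1,\dots,1)$. In case (ii) take $\tau=|\zeta|^{1/3}$, and in case (iii) take $\tau=|\zeta|^{1/4}$. In both cases, as $\zeta\to\infty$,
\[
\tau^{-2}Z(M+\zeta S)Z^{-1}=M_{21}e_2e_1^\top+\frac{\zeta}{|\zeta|}S+O(1/\tau).
\]
The leading matrix has spectral radius $(|M_{21}||u|^2)^{1/3}$ in case (ii) and $|M_{21}p|^{1/2}$ in case (iii). Thus \eqref{eq:bernstein} holds with $a=2/3$ and $a=1/2$, respectively. Divide it by $|\zeta|^a$ and let $\zeta\to\infty$.
\end{proof}

\begin{lemma}\label{lem:diam}
A set of probability at least $2^{-5d}$ under a Gaussian law with covariance $s^2I_d$ has diameter at least $c\,s\sqrt d$.
\end{lemma}

\begin{proof}
A set of diameter $\ell$ has volume at most $(2\pi e/d)^{d/2}\ell^d$, and the density is at most $(2\pi s^2)^{-d/2}$. Its probability is therefore at most $\big(\sqrt e\,\ell/(s\sqrt d)\big)^d$.
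\end{proof}

\section{Lower Bound Analysis}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The range of $B_0$ is $e_2^\perp$ and $A_0e_1=\sqrt n\,e_2$, so the pair is controllable. For any $C=[A,B]$, let $b^\top$ be the second row of $B$. Keeping only the first two time steps of the cost gives
\begin{equation}\label{eq:costlower}
J(K,C)\ge n+|Ke_1|^2+(A_{21}-b^\top Ke_1)^2\ge n+\frac{A_{21}^2}{1+|b|^2}.
\end{equation}
At $C_0$ the right side equals $2n=J(0,C_0)$. Hence $K=0$ is the nominal LQR gain.

\emph{(a)} Put $\Delta=A-A_0$, $\tau=\sigma\sqrt n$ and
\[
Y=\|\Delta\|_{\op}+\mathbf 1\{\|\Delta\|_{\op}\le\tfrac14\}\,\sqrt n\sum_{k\ge1}2^{k+1}|e_1^\top\Delta^ke_2| .
\]
The variables $e_j^\top\Delta^ke_2$, $j\ne2$, have the same joint law with $\|\Delta\|_{\op}$, and their squares sum to at most $\|\Delta\|_{\op}^{2k}$. Since $\E\|\Delta\|_{\op}^2\lesssim\tau^2$,
\[
\E\big[\mathbf 1\{\|\Delta\|_{\op}\le\tfrac14\}\,|e_1^\top\Delta^ke_2|^2\big]\lesssim16^{-(k-1)}\tau^2/n .
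\]
Taking square roots and summing gives $\E Y\lesssim\tau$. Also $\E|b|\le\tau$.

Suppose that $Y\le1/4$, $|s|\le1$ and $|z|\ge1/2$. Then $G=(zI-s\Delta)^{-1}$ exists, and its Neumann series gives $\sqrt n\,|e_1^\top Ge_2|\le Y$. So the following inverse exists:
\[
(zI-A_0-s\Delta)^{-1}=G+\frac{\sqrt n\,Ge_2e_1^\top G}{1-\sqrt n\,e_1^\top Ge_2}.
\]
Thus $\rho(A_0+s\Delta)<1/2$ for all $|s|\le1$. Markov's inequality gives the tolerance claim.

For $s=1$ and $|z|=1$ we have $\|G-I/z\|_{\op}\lesssim Y$. The displayed inverse is then within $O(\sqrt n\,Y)$ of $I/z+A_0/z^2$ in Frobenius norm, and the latter matrix has Frobenius norm $\sqrt{2n}$. By Parseval's identity,
\[
J(0,C)=\sum_{k\ge0}\|A^k\|_F^2\le2n(1+O(Y)).
\]
By \eqref{eq:costlower}, $\min_KJ(K,C)\ge2n(1-O(Y+|b|))$. Finally, $Y+|b|\lesssim\tau/\delta$ with probability at least $1-\delta$. This proves (a) when $c$ is small enough.

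\emph{(b)} Suppose that $K\in\cK(\cU)$, and define the linear function $a(C)=(CW)_{21}$. The second row of $B_0$ vanishes, so $a(C)$ is Gaussian with mean $\sqrt n$, whatever $K$ is. At distance at least $\ell$ from its mean, any Gaussian density is at most $1/(\ell\sqrt{2\pi e})$. Hence
\begin{equation}\label{eq:link}
\cP\big(|a(C)|\le\sqrt n/4\big)\le\frac{\sqrt n/2}{(3\sqrt n/4)\sqrt{2\pi e}}<\frac14 .
\end{equation}
Some convex piece $\cU_1$ of $\cU$ therefore has $\cP(C\in\cU_1,\ |a(C)|>\sqrt n/4)\ge2^{-n-2}$.

For $u\perp e_1,e_2$, let $S(u)=e_1u^\top+ue_2^\top$. Orthogonal projection gives $\sigma E=[S(u),0]+E'$, where $u\sim\mathcal N(0,\sigma^2I_{n-2}/2)$ is independent of $E'$. The second row of $S(u)$ vanishes, so $a(C)$ depends only on $E'$.

By Fubini's theorem, there is a value of $E'$ with $|a|>\sqrt n/4$ for which $\{u:C\in\cU_1\}$ has probability at least $2^{-n-2}\ge2^{-5(n-2)}$. By Lemma~\ref{lem:diam} and convexity, $\cU_1$ contains a segment
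\[
\{C_1+s[S(u),0]:|s|\le1\},\qquad|u|\gtrsim\sigma\sqrt n,\quad|a(C_1)|>\sqrt n/4 .
\]
Lemma~\ref{lem:segment}(ii), with $M=C_1W$ and $r=1$, gives $\sigma^2n^{3/2}\lesssim1$. This is a contradiction when $c'$ is large.

\emph{(c)} Let $\cU$ have center $C'$ and radius $q$, and suppose that $K\in\cK(\cU)$. Lemma~\ref{lem:diam}, applied to the first row of $C$, gives $q\gtrsim\sigma\sqrt n$. By \eqref{eq:link}, some $C''\in\cU$ has $|a(C'')|>\sqrt n/4$.

Put $C_\pm=C'\pm(C''-C')/2$. Since $C''=(3C_+-C_-)/2$, one of these two points has $|a|>\sqrt n/8$. The segment centered there with half-length $q/2$ in the direction $[e_1e_2^\top,0]$ lies in $\cU$. Lemma~\ref{lem:segment}(iii) gives $q\sqrt n\le32$. So $\sigma n\lesssim1$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $K=2I$ we have $\rho(CW)=\sigma|\ip uv|^{1/2}$, and $\E\ip uv^2=n-1$. Markov's inequality gives the first claim.

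Some convex piece of $\cU$ has probability at least $2^{-n-1}$. Condition on $u-v$, and apply Fubini's theorem and Lemma~\ref{lem:diam} to the independent vector $(u+v)/2$. The piece contains a segment $C_1+s[S,0]$, $|s|\le1$, with $S=\sigma(e_1y^\top+ye_1^\top)$, $y\perp e_1$ and $|y|\gtrsim\sqrt n$. By Lemma~\ref{lem:segment}(i), every gain has spectral radius at least $\rho(S)/2=\sigma|y|/2$ somewhere on this segment.
\end{proof}

\section{Convex Sets of Small Spectral Radius}\label{app:convex}

This appendix proves Theorem~\ref{thm:convex}. Write $X(x)=M+\cL x$ with $\cL$ linear, and extend $\cL$ complex-linearly to $\Cx^N$. Put
\[
\varphi(x)=\rho_\cG(X(x)),\qquad\|\varphi\|_2=(\E\varphi(g)^2)^{1/2},\qquad\Gamma_k=\{\cL^*Y:Y\in\R^{n\times n},\ \rank Y\le k\},
\]
where $\cL^*$ is the adjoint for the Frobenius inner product. Each $\Gamma_k$ is a symmetric cone, and $\Gamma_2-\Gamma_2\subset\Gamma_4$.

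Fix $\lambda>0$ and consider the closed set $V=\{x\in\R^N:\varphi(x)\ge\lambda\}$. For $x\in V$, choose $G\in\cG$ and an eigenvector $v$ of $GX(x)$ whose eigenvalue has modulus at least $\lambda$. Define
\[
F_x=\big\{\cL^*\big(a(\re v)^\top+a'(\im v)^\top\big):a,a'\in\R^n\big\}.
\]
This is a subspace of dimension at most $2n$ contained in $\Gamma_2$. If $y\perp F_x$, then $(\cL y)v=0$, so the eigenvalue persists:
\begin{equation}\label{eq:ruling}
\varphi(x+y)\ge\lambda\qquad\text{for all }y\in F_x^\perp+iF_x^\perp .
\end{equation}

\begin{lemma}\label{lem:moment}
If $\cP(\varphi(g)\le r)\ge1/2$ with $r>0$, then $\|\varphi\|_2\lesssim r$.
\end{lemma}

\begin{proof}
For a finite set $\cG_0\subset\cG$, the real polynomial $p_k(x)=\sum_{G\in\cG_0}\|(GX(x))^k\|_F^2$ has degree at most $2k$. By Gelfand's formula, $p_k(x)^{1/(2k)}\to\rho_{\cG_0}(X(x))\le\varphi(x)$ for every $x$. Hence $\liminf_k\cP(p_k(g)^{1/(2k)}\le2r)\ge1/2$. Now (F2) and Fatou's lemma give $\E\rho_{\cG_0}(X(g))^2\lesssim r^2$. Let $\cG_0$ increase to a dense subset of $\cG$ and use monotone convergence.
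\end{proof}

\begin{lemma}\label{lem:width}
There is a universal constant $c_0$ such that $\E\sup_{w\in\Gamma_4\cap\Ball}\ip wg\le c_0\sqrt n$.
\end{lemma}

\begin{proof}
The cone $\Gamma_4$ is the image of $\R^p$, $p=8n$, under a quadratic map. Suppose that it contains $e^{p\ell}$ unit vectors at pairwise distance at least $\epsilon\in(0,1]$.

A Gaussian linear functional gives opposite signs to any two of them with probability at least $\epsilon/\pi$. By a union bound, some $k=p+\lceil2\pi p\ell/\epsilon\rceil$ functionals give them pairwise distinct patterns of nonzero signs. By (F3),
\[
e^\ell\le8ek/p\le8e(2+2\pi\ell/\epsilon)\lesssim e^{\ell/2}/\epsilon .
\]
Thus $\ell\lesssim\log(2/\epsilon)$, and the unit vectors of $\Gamma_4$ have metric entropy $O(n\log(2/\epsilon))$. Dudley's entropy integral completes the proof.
\end{proof}

Set
\[
b=16(1+c_0),\qquad D=b\sqrt n+t,\qquad\kappa=2bD+4t^2 .
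\]
Then $\kappa\ge2D\ge2\sqrt n$ and $\sqrt\kappa\lesssim n^{1/4}+t$. Call $V$ \emph{unavoidable} if it meets $U+t\Ball$ for every closed, convex, origin-symmetric set $U$ with $\gamma(U)\ge3/4$. The next lemma removes the ambient dimension $N$ from the problem.

\begin{lemma}[Localization]\label{lem:local}
Let $V$ be unavoidable, and let $h$ be a seminorm on $\R^N$ with $\E h(g)\le2$. Then $V$ contains a point $y_1+y_2$ with $h(y_1)\le b$, $|y_1|\le b\sqrt n$ and $|y_2|\le t$.
\end{lemma}

\begin{proof}
Let $\cH$ be the compact symmetric convex set with support function $h$, and let $\cH'=\cH+n^{-1/2}\Ball$. Define the seminorm
\[
\widetilde h(x)=\sup\{\ip wx:w\in\Gamma_2\cap\cH'\}.
\]
We first bound its mean. Take a maximal $4n^{-1/2}$-separated subset of $\Gamma_2\cap\cH'$. For each point $w$ of this finite net, choose $\widetilde w\in\cH$ with $|w-\widetilde w|\le n^{-1/2}$. Separation gives $|w-w'|\le2|\widetilde w-\widetilde w'|$ for all net points $w,w'$. By Sudakov--Fernique, the expected maximum of $\ip wg$ over the net is at most $2\E h(g)\le4$.

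Every point of $\Gamma_2\cap\cH'$ differs from a net point by an element of $\Gamma_4$ of length at most $4n^{-1/2}$. Lemma~\ref{lem:width} therefore gives $\E\widetilde h(g)\le4+4c_0=b/4$. Hence $\gamma(\{\widetilde h\le b\})\ge3/4$, and $V$ contains a point $x=x_1+y_2$ with $\widetilde h(x_1)\le b$ and $|y_2|\le t$.

Since $F_x\subset\Gamma_2$, the functional $\ip\cdot{x_1}$ is at most $b$ on $F_x\cap\cH'$. Extend it from $F_x$ by the Hahn--Banach theorem, for the norm with unit ball $\cH'$. This gives $y_1$ with $y_1-x_1\perp F_x$ and
\[
h(y_1)+n^{-1/2}|y_1|=\sup_{w\in\cH'}\ip w{y_1}\le b .
\]
By \eqref{eq:ruling}, $y_1+y_2=x+(y_1-x_1)$ lies in $V$.
\end{proof}

\begin{lemma}[Small inner products]\label{lem:energy}
If $V$ is unavoidable, then some finitely supported probability measure $\mu$ on $V\cap D\Ball$ satisfies
\[
\cI(\mu):=\iint\cosh\big(\ip z{z'}/\kappa\big)\,d\mu(z)\,d\mu(z')\le3 .
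\]
\end{lemma}

\begin{proof}
The compact set $V\cap D\Ball$ is nonempty, by Lemma~\ref{lem:local} with $h=0$. The functional $\cI$ is weakly continuous, so it has a minimizer $\mu$ among probability measures on this set. Differentiating along $(1-s)\mu+s\delta_y$ at $s=0$ gives
\begin{equation}\label{eq:optimal}
\cI(\mu)\le\int\cosh\big(\ip yz/\kappa\big)\,d\mu(z)\qquad\text{for all }y\in V\cap D\Ball .
\end{equation}

The function $\Psi(x)=\int\cosh(\ip xz/D)\,d\mu(z)$ is even and convex. It satisfies $\Psi\ge\Psi(0)=1$ and $\E\Psi(g)\le e^{1/2}$. Let $h$ be the seminorm with unit ball $\{\Psi\le2\}$. Convexity gives $\Psi(x/\Psi(x))\le2$, so $h\le\Psi$ and $\E h(g)\le2$.

Apply Lemma~\ref{lem:local} to $h$, and put $y=y_1+y_2$ in \eqref{eq:optimal}. Convexity of $\cosh$ gives
\[
\cI(\mu)\le\frac12\int\cosh\frac{2\ip{y_1}z}\kappa\,d\mu(z)+\frac12\int\cosh\frac{2\ip{y_2}z}\kappa\,d\mu(z).
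\]
The first integral is at most $\Psi(y_1/b)\le2$, because $\kappa\ge2bD$. The kernel $\cosh(\ip\cdot\cdot/\kappa)$ is positive semidefinite, so Cauchy--Schwarz bounds the second integral by
\[
\big(\cI(\mu)\cosh(4t^2/\kappa)\big)^{1/2}\le(2\cI(\mu))^{1/2}.
\]
Thus $\cI(\mu)\le1+(\cI(\mu)/2)^{1/2}$, which forces $\cI(\mu)\le2$. Finitely supported measures are weakly dense, so one of them has $\cI\le3$.
\end{proof}

\begin{lemma}[Hiding an eigenvalue in noise]\label{lem:plant}
If a measure as in Lemma~\ref{lem:energy} exists, then $\lambda\le8\sqrt\kappa\,\|\varphi\|_2$.
\end{lemma}

\begin{proof}
Let $\epsilon=1/(2\sqrt\kappa)<1$. Draw $z\sim\mu$, and let $P_z$ be the orthogonal projection onto $F_z$. Independently, let $\xi=(g+ig')/2$, where $g,g'$ are independent standard Gaussian vectors. Define
\[
a=\xi-\epsilon^2P_z\bar\xi+\frac{\epsilon}{1+\epsilon^2}\,z,\qquad x(w)=wa+\bar a/w\quad(w\in\Cx\setminus\{0\}).
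\]
By (F1), the function $|w|\varphi(x(w))=\rho_\cG\big(wM+\cL(w^2a+\bar a)\big)$ extends to a continuous subharmonic function on $\Cx$. If $\omega$ is harmonic measure on the unit circle as seen from $\epsilon$, then
\begin{equation}\label{eq:poisson}
\epsilon\,\E\varphi(x(\epsilon))\le\int\E\varphi(x(w))\,d\omega(w).
\end{equation}

\emph{The left side.} Expanding the definition gives
\[
x(\epsilon)=z+\underbrace{(I-P_z)(\epsilon\xi+\bar\xi/\epsilon)}_{y}+\underbrace{(\epsilon^{-1}-\epsilon^3)P_z\bar\xi}_{y'} .
\]
By \eqref{eq:ruling}, $\varphi(z+y)\ge\lambda$. Given $z$, the vector $y'$ is independent of $y$, and its law is invariant under multiplication by unit complex numbers. The sub-mean-value inequality for $\zeta\mapsto\varphi(z+y+\zeta y')$ therefore gives $\E\varphi(x(\epsilon))\ge\lambda$.

\emph{The right side.} Fix $w$ with $|w|=1$. Then $x(w)$ is real:
\[
x(w)=\beta z+2(I-P_z)\re(w\xi)+2P_z\re\big((w-\epsilon^2\bar w)\xi\big),\qquad\beta=\frac{2\epsilon\re w}{1+\epsilon^2}.
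\]
Given $z$, its law is $\mathcal N(\beta z,I+\delta P_z)$, where $\delta=|w-\epsilon^2\bar w|^2-1$. Here $\beta^2\le1/\kappa$ and $|\delta|\le3\epsilon^2\le1/\kappa\le1/2$.

Let $k_z$ be the density of $\mathcal N(0,I+\delta P_z)$ with respect to $\gamma$. The conditional density of $x(w)$ with respect to $\gamma$ is
\[
\ell_z(x)=\exp\big(\beta\ip zx-\beta^2|z|^2/2\big)\,k_z(x-\beta z).
\]
Shifting the Gaussian variable by $\beta(z+z')$ gives
\[
\int\ell_z\ell_{z'}\,d\gamma=e^{\beta^2\ip z{z'}}\,\E\big[k_z(g+\beta z')\,k_{z'}(g+\beta z)\big].
\]
A Gaussian integral in each coordinate of $F_z$ gives
\begin{align*}
\E\,k_z(g+\beta z')^2&=(1-\delta^2)^{-(\dim F_z)/2}\exp\Big(\frac{\delta\beta^2|P_zz'|^2}{1-\delta}\Big)\\
&\le\Big(1-\frac1{4n}\Big)^{-n}e^{2D^2/\kappa^2}\le\frac43\,e^{1/2}.
\end{align*}
The same bound holds with $z$ and $z'$ exchanged. Also $e^{\beta^2\ip z{z'}}\le2\cosh(\ip z{z'}/\kappa)$. By Cauchy--Schwarz, the unconditional density $\ell=\int\ell_z\,d\mu(z)$ satisfies
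\[
\int\ell^2\,d\gamma\le\tfrac43\,e^{1/2}\cdot2\,\cI(\mu)\le8e^{1/2}<16 .
\]
Hence $\E\varphi(x(w))=\int\varphi\,\ell\,d\gamma\le4\|\varphi\|_2$. Substituting both estimates into \eqref{eq:poisson} gives $\epsilon\lambda\le4\|\varphi\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take $\lambda=8\sqrt\kappa\,\|\varphi\|_2+r$. By Lemma~\ref{lem:moment}, $\lambda\lesssim(n^{1/4}+t)r$. By Lemmas~\ref{lem:energy} and~\ref{lem:plant}, $V$ is not unavoidable. So $\varphi<\lambda$ on $U+t\Ball$ for some closed, convex, origin-symmetric $U$ with $\gamma(U)\ge3/4$. Intersect $U$ with a large ball to make it compact.
\end{proof}

\section{Upper Bound Analysis}\label{app:upper}

\begin{lemma}\label{lem:resolvent}
Suppose that $K$ tolerates level $\sigma_0$ at rate $r$. Put $M=C_0W$, $r_1=r+(1-r)/3$ and $\eta=(1-r)\sigma_0/6$. Then $\cG=\{(zI-M)^{-1}:|z|\ge r_1\}\cup\{0\}$ is compact, and $\cP(\rho_\cG(EW)\le1/\eta)\ge1/2$.
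\end{lemma}

\begin{proof}
Taking $s=0$ in Definition~\ref{def:tolerate} gives $\rho(M)\le r$, so $\cG$ is well defined and compact. On the event in that definition, Lemma~\ref{lem:segment}(i) gives
\[
\rho(M+\zeta EW)\le r(1+2|\zeta|/\sigma_0)<r_1\qquad\text{for all complex }|\zeta|\le\eta .
\]
If $(zI-M)^{-1}EW$ had an eigenvalue $1/\zeta$ with $0<|\zeta|\le\eta$ and $|z|\ge r_1$, then $z$ would be an eigenvalue of $M+\zeta EW$. This contradicts the display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $E=E(g)$ with $E(\cdot)$ linear.

\emph{(a)} Apply Theorem~\ref{thm:convex} to $X(x)=(C_0+\sigma E(x))W$, with $\cG=\{I\}$ and $t=t_\alpha$. The set $C_0+\sigma E(U+t\Ball)$ is compact, convex and symmetric about $C_0$. It has coverage at least $1-\alpha$, and the required bound holds strictly on it. Adding a sufficiently small Euclidean ball preserves the bound and makes the set a norm ball.

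\emph{(b)} Apply Theorem~\ref{thm:convex} to $X(x)=E(x)W$, with $\cG$ from Lemma~\ref{lem:resolvent}. Suppose that
\begin{equation}\label{eq:level}
\sigma\,c'(n^{1/4}+t)\le\eta .
\end{equation}
Then $\rho_\cG(\sigma X(x))<1$ for $x\in U+t\Ball$. For such $x$ and all $|z|\ge r_1$, the matrix
\[
zI-M-\sigma X(x)=(zI-M)\big(I-\sigma(zI-M)^{-1}X(x)\big)
\]
is invertible. So $K$ stabilizes $C_0+\sigma E(U+t\Ball)$. Take $t=t_\alpha$ and enlarge this set as in (a).

\emph{(c)} Here $E(\cdot)$ can be taken to be the identity on $\R^{n\times(n+m)}$. The operator-norm ball about $C_0$ of radius $q=\sigma(2\sqrt{n+m}+t_\alpha)$ has coverage at least $1-\alpha$. Take $t=\sqrt2\,q/\sigma$, so that \eqref{eq:level} follows from the hypothesis of (c). Since $0\in U$, the argument for (b) shows that $K$ stabilizes the Frobenius ball about $C_0$ of radius $\sqrt2\,q$.

Now let $\|\Delta\|_{\op}\le q$ and $(C_0+\Delta)Wv=\nu v$ with $v\ne0$. Let $\Pi$ be the orthogonal projection onto the span of $\re(Wv)$ and $\im(Wv)$. Then $(C_0+\Delta\Pi)Wv=\nu v$ and $\|\Delta\Pi\|_F\le\sqrt2\,q$. Hence $|\nu|<1$.
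\end{proof}

\section{Balanced Score Analysis}\label{app:balanced}

\begin{lemma}\label{lem:frobenius}
Let $\Phi\in\Cx^{p\times n}$ have rank $n$, and let $\Omega\in\R^{n\times p}$ have i.i.d.\ $\mathcal N(0,1)$ entries. Then $\|\Phi\|_F\lesssim\E\rho(\Omega\Phi)$.
\end{lemma}

\begin{proof}
Let $\Xi=(\Omega+i\Omega')/2$, with $\Omega'$ an independent copy of $\Omega$. By (F1), $\rho(\Xi\Phi)$ is at most the average over $|w|=1$ of
\[
\rho\big((\Xi+w^2\bar\Xi)\Phi\big)=\rho\big((\bar w\Xi+w\bar\Xi)\Phi\big).
\]
Each matrix $\bar w\Xi+w\bar\Xi$ has the law of $\Omega$. Thus $\E\rho(\Xi\Phi)\le\E\rho(\Omega\Phi)$.

The matrix $\Xi\Phi$ has the law of a square matrix with i.i.d.\ circular Gaussian entries multiplied by $(\Phi^*\Phi)^{1/2}$, so (F4) applies. With $v$ an independent uniform unit vector in $\Cx^n$,
\begin{align*}
\E\log\rho(\Xi\Phi)&\ge\E\log|\Phi v|+\E\log|\Xi e_1|\\
&\ge\log\|\Phi\|_F+\E\log|v_1|+\E\log|\Xi e_1|=\log\|\Phi\|_F+\E\log|\Xi_{11}| .
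\end{align*}
The second inequality uses concavity of the logarithm in a basis of right singular vectors of $\Phi$. The equality holds because $|v_1|\,|\Xi e_1|$ has the law of $|\Xi_{11}|$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Let $\widetilde M=TMT^{-1}/r_2$, $\widetilde L=TL_1$ and $\widetilde H=HT^{-1}$. The Lyapunov equations become
\[
\Lambda=\widetilde M\Lambda\widetilde M^\top+\widetilde L\widetilde L^\top=\widetilde M^\top\Lambda\widetilde M+\widetilde H^\top\widetilde H .
\]
Hence $\widetilde M^\top\widetilde M\Lambda\widetilde M^\top\widetilde M\preceq\Lambda$. Testing this on a top eigenvector of $\widetilde M^\top\widetilde M$ gives $\|\widetilde M\|_{\op}\le1$. Every $\widehat C\in\cU$ therefore satisfies
\[
\|T\widehat CWT^{-1}\|_{\op}\le r_2+(1-r)/4<1,
\]
which is the first claim.

For coverage, note that $s_{\mathrm{bal}}(C)=\sigma\|\widetilde L\Omega\widetilde H\|_{\op}$, with $\widetilde L\widetilde L^\top\preceq\Lambda$ and $\widetilde H^\top\widetilde H\preceq\Lambda$. Chevet's inequality gives
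\[
\E\|\widetilde L\Omega\widetilde H\|_{\op}\le\|\widetilde L\|_{\op}\|\widetilde H\|_F+\|\widetilde L\|_F\|\widetilde H\|_{\op}\le2(\|\Lambda\|_{\op}\tr\Lambda)^{1/2}\le2n^{1/4}\|\Lambda\|_F .
\]
This norm is a $\|\Lambda\|_{\op}$-Lipschitz function of $\Omega$. So, with probability at least $1-\alpha$,
\begin{equation}\label{eq:score}
s_{\mathrm{bal}}(C)\le\sigma\,(2n^{1/4}+t_\alpha)\,\|\Lambda\|_F .
\end{equation}

It remains to bound $\|\Lambda\|_F$. Take $r_1$ and $\eta$ from Lemma~\ref{lem:resolvent}. For $|z|=r_1$, the matrix $\Phi(z)=H(zI-M)^{-1}L_1$ has rank $n$, and $\rho(\Omega\Phi(z))=\rho((zI-M)^{-1}EW)$. Lemmas~\ref{lem:resolvent}, \ref{lem:moment} and~\ref{lem:frobenius} give $\|\Phi(z)\|_F\lesssim1/\eta$.

Since $r_1/r_2\le1-(1-r)/3$, we have $(k+1)(r_1/r_2)^{2k}\le3/(1-r)$ for all $k\ge0$. Expanding $P_1$ and $P_2$ as series and using Parseval's identity,
\begin{align*}
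\|\Lambda\|_F^2=\tr(P_1P_2)&=\sum_{k\ge0}(k+1)\,r_2^{-2k}\|HM^kL_1\|_F^2\\
&\le\frac3{1-r}\max_{|z|=r_1}\|\Phi(z)\|_F^2\lesssim\frac1{(1-r)^3\sigma_0^2}.
\end{align*}
Under the assumed bound on $\sigma$, with $c$ small enough, the right side of \eqref{eq:score} is at most $(1-r)/4$.
\end{proof}

\end{document}
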